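# ε-quasi-solutions of multiobjective problems with convex objectives on closed sets: Helly numbers and optimal constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the constants in Ekeland's variational principle for a continuous cone-convex objective on a closed, possibly nonconvex, set $C\subset\mathbb R^n$. If $C$ has finite Helly number $h$, then within distance $\alpha$ of an $\varepsilon$-solution there is a quasi-solution of precision $(h-1)\varepsilon/\alpha$ for all directions of the order cone at once. If no feasible point gains more than $\varepsilon$ over the initial point, the trade-offs can also be bounded by $h-1$, up to the same error term. These constants do not depend on the cone or on the number of objectives. We prove that the trade-off constant is optimal for every closed set, and that no finite one exists if $h=\infty$. The constant in the precision is optimal on $\mathbb R^n$ and on mixed-integer spaces, for every norm. The main tool is a fixed point property that characterizes the Helly number of a compact set.

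*MSC:* 90C29, 49J53, 52A35

*Keywords:* Multiobjective optimization; ε-quasi-solution; Ekeland's variational principle; Proper efficiency; Helly number

## 1. Introduction

We consider the problem
$$D-\operatorname{Min}\{f(x):x\in C\}.\tag{$\mathcal P$}$$
Throughout, $\mathbb R^n$ carries an arbitrary norm $\|\cdot\|$, the set $C\subset\mathbb R^n$ is nonempty and closed, $Y$ is a real normed space ordered by a closed pointed convex cone $D$, and $f:\mathbb R^n\to Y$ is continuous and $D$-convex. The set $C$ need not be convex.

Put $p(z)=\operatorname{dist}(z,-D)$. By a *Pareto problem* we mean the case $Y=\mathbb R^m$, $D=\mathbb R^m_+$ with the maximum norm, so that $p(z)=\max\{0,z_1,\dots,z_m\}$. When $x$ is replaced by $y$, the largest gain is then $p(f(x)-f(y))$ and the largest loss is $p(f(y)-f(x))$.

Loridan [1] defined quasi-solutions of Pareto problems by excluding improvements on $f(x)$ that exceed $\|y-x\|q$, for a fixed vector $q$. Gutiérrez, López and Novo [2] generalized this concept to non-Pareto orders and obtained existence results and optimality conditions. Later developments can be found in [3,4]. One motivation in [2] is to know whether quasi-solutions lie near approximate solutions, as Ekeland's principle [5] guarantees for a single objective. We study the quantitative form of this question when all directions $q$ are considered together.

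**Definition 1.1.** Let $\varepsilon,\eta,M\ge0$. A point $x\in C$ is

(i) an *$\varepsilon$-solution* if $p(f(x)-f(y))\le\varepsilon$ for all $y\in C$ with $f(y)\le_D f(x)$;

(ii) a *uniform $\eta$-quasi-solution* if $p(f(x)-f(y))\le\eta\|y-x\|$ for all $y\in C$ with $f(y)\le_D f(x)$;

(iii) a *proper $(\eta,M)$-quasi-solution* if
$$p(f(x)-f(y))\le\eta\|y-x\|+M\,p(f(y)-f(x))\qquad\forall y\in C.$$

Notion (i) is of the type introduced by Tanaka [6]. Notion (ii) says that $f(y)+\|y-x\|q\le_D f(x)$ fails for every $y\in C\setminus\{x\}$ and every $q\in D$ with $p(q)>\eta$. For $\eta=0$ it is efficiency. Notion (iii) implies (ii). In a Pareto problem with $\eta=0$, it is Geoffrion's proper efficiency [7] with the preset bound $M$, as studied in [8].

The usual way to obtain such points is to scalarize. Suppose that $x_0\in C$ satisfies
$$p(f(x_0)-f(y))\le\varepsilon\qquad\forall y\in C.\tag{1}$$
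In a Pareto problem, Ekeland's principle applied to $f_1+\dots+f_m$ gives a proper $(m\varepsilon/\alpha,\,m-1)$-quasi-solution within distance $\alpha$ of $x_0$. The number $m-1$ goes back to [7].

Vector principles such as those of [9,10] use a convex perturbation set. Convexifying the set of unit vectors of $\mathbb R^m_+$ costs the same factor $m$. In $Y=\mathcal C[0,1]$ the corresponding convex hull has $0$ in its closure, so this approach gives no bound at all.

We show that, for convex objectives, $m$ can be replaced by an invariant of the feasible set. The *Helly number* $h(C)$ is the least $h$ such that a finite family of convex sets has a common point in $C$ whenever each subfamily of at most $h$ members has one. If there is no such $h$, then $h(C)=\infty$.

**Theorem 1.1.** *Let $h=h(C)$ and $\varepsilon,\alpha>0$.*

*(a) If $h<\infty$ and $x_0\in C$ satisfies (1), there is a proper $((h-1)\varepsilon/\alpha,\,h-1)$-quasi-solution $x$ with $\|x-x_0\|\le\alpha$.*

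*(b) If $h<\infty$ and $x_0$ is an $\varepsilon$-solution, there is a uniform $((h-1)\varepsilon/\alpha)$-quasi-solution $x$ with $f(x)\le_D f(x_0)$ and $\|x-x_0\|\le\alpha$.*

*(c) Let $N$ be an integer with $2\le N\le h$, and let $0\le M<N-1$. There are $\eta>0$ and a Pareto problem on $C$, with $N$ coercive convex objectives, that has no proper $(\eta,M)$-quasi-solution.*

*(d) If $C=\mathbb Z^{n_1}\times\mathbb R^{n_2}$, then for every norm the factor $h-1$ multiplying $\varepsilon/\alpha$ in (a) and (b) cannot be lowered uniformly over all problems and all $\alpha$.*

Thus, for **every** closed set $C$, the least $K$ such that (a) always holds with the pair $(K\varepsilon/\alpha,K)$ is exactly $h(C)-1$. We do not claim that the constant in (b) is optimal for each individual set. To our knowledge, (b) is new even for $C=\mathbb R^n$, where the constant is $n$.

Section 2 collects the facts on Helly numbers that we use. In Section 3 we extend a consequence of Browder's fixed point theorem [11] to arbitrary compact sets, and we show that the Helly number is realized by a configuration of tangent planes. Section 4 contains the proofs of (a) and (b), and Section 5 those of (c) and (d).

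## 2. Notations and preliminaries

We write $|\cdot|$ for the Euclidean norm, and distances to subsets of $\mathbb R^n$ are Euclidean. The closed $\|\cdot\|$-ball is $\mathrm B(x,r)$, the convex hull is $\operatorname{co}$, the unit simplex of $\mathbb R^m$ is $\Delta_m$, and $\mathcal H^r$ is Hausdorff measure. Also, $\mathbf 1=(1,\dots,1)$. The function $p$ is continuous, sublinear and $D$-monotone.

A nonempty finite set $R\subset C$ is *independent* if $C\cap\bigcap_{r\in R}\operatorname{co}(R\setminus\{r\})=\emptyset$. The next result is due to Hoffman [12, Proposition 2]; see also [13, Lemma 2.3].

**Lemma 2.1.** *The number $h(C)$ is the supremum of the cardinalities of the independent subsets of $C$.*

In particular, $h(C\cap P)\le h(C)$ for every convex set $P$. We also use $h(C_1\cup C_2)\le h(C_1)+h(C_2)$ [13, Proposition 2.4] and $h(\mathbb Z^{n_1}\times\mathbb R^{n_2})=2^{n_1}(n_2+1)$ [12,14].

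For $a\in C$, let $\Sigma(a)$ be the compact, possibly empty, set of limits of $(b-a)/|b-a|$ as $b\to a$ in $C\setminus\{a\}$. Put
$$d(a)=\dim\operatorname{span}\big(\Sigma(a)\cap-\Sigma(a)\big).$$
We say that $C$ is *$r$-flat* at $a$ if there is an injective linear map $L:\mathbb R^r\to\mathbb R^n$ with $\operatorname{dist}(a+Lt,C)=o(|t|)$ as $t\to0$. The set $C$ is $0$-flat at each of its points, and $r$-flatness implies $r'$-flatness for $r'\le r$.

Let $\Phi$ be the class of strongly convex $\mathcal C^1$ functions on $\mathbb R^n$. A *contact set* of $C$ is a nonempty finite subset of $\operatorname{argmin}_Cw$ for some $w\in\Phi$. We normalize such a function $w$ by $\min_Cw=0$.

## 3. A fixed point property of the Helly number

In this section $C$ is compact. We first construct fine covers of $C$ whose multiplicity at $a$ is at most $d(a)+1$. We then show that these numbers add up to at most $h(C)$ on any contact set.

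The first lemma is a variant of the classical cone criterion for rectifiability (cf. [15, 3.3.5]).

**Lemma 3.1.** *Let $C_r=\{a\in C:d(a)=r\}$. Then $\mathcal H^{r+1}(C_r)=0$, and $C$ is $r$-flat at $\mathcal H^r$-almost every point of $C_r$.*

**Proof.** Given $a\in C_r$, choose a rational linear map $\pi:\mathbb R^n\to\mathbb R^r$ with $|\pi v|>1$ on $\Sigma(a)\cap-\Sigma(a)$. By compactness there is a finite union $O\supset\Sigma(a)$ of rational open balls such that $|\pi v|>1$ on $O\cap-O$. There is also an integer $k$ such that $(b-a)/|b-a|\in O$ whenever $b\in C$ and $0<|b-a|<1/k$.

Split $C_r$ into countably many pieces, each having a common triple $(\pi,O,k)$ and diameter less than $1/k$. For distinct $a,b$ in one piece, $(b-a)/|b-a|$ belongs to $O\cap-O$, so $|\pi(b-a)|>|b-a|$. If $r=0$, the pieces are singletons and we are done.

If $r\ge1$, each piece has the form $g(A)$ with $A\subset\mathbb R^r$ and $g$ Lipschitz. Hence $\mathcal H^{r+1}(C_r)=0$. Extend $g$ to a Lipschitz map on $\mathbb R^r$ and replace $A$ by its closure. We still have $g(A)\subset C$.

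Let $A'$ be the set of density points of $A$ at which $g$ has an injective derivative. The Lebesgue density theorem, Rademacher's theorem and the area formula [15] give $\mathcal H^r(g(A\setminus A'))=0$. For $t_0\in A'$ we have $\operatorname{dist}(t_0+t,A)=o(|t|)$. Therefore $C$ is $r$-flat at $g(t_0)$, with $L=g'(t_0)$. ∎

**Lemma 3.2.** *For each $\rho>0$, the set $C$ is the union of nonempty compact sets $B_1,\dots,B_q$ of diameter less than $\rho$ such that*
$$\operatorname{mult}(a):=\#\{s:a\in B_s\}\le d(a)+1\qquad\forall a\in C,$$
*with equality only if $C$ is $d(a)$-flat at $a$.*

**Proof.** Take a locally finite triangulation of $\mathbb R^n$ of mesh less than $\rho/2$. For a vertex $v$, let $G_v$ be the set of points whose barycentric coordinate at $v$ is maximal among all their barycentric coordinates. These compact sets cover $\mathbb R^n$ and have diameter less than $\rho$.

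A point lying in $j+1$ of them has $j+1$ equal positive barycentric coordinates. So $j\le n$, and the point belongs to one of countably many affine subspaces of codimension $j$.

For $1\le j\le n$, let $Z_j$ consist of $C_0\cup\dots\cup C_{j-1}$ and the points of $C_j$ where $C$ is not $j$-flat. By Lemma 3.1, $\mathcal H^j(Z_j)=0$. Its orthogonal projection onto any $j$-dimensional subspace is therefore null. Hence almost every translate of a given affine subspace of codimension $j$ misses $Z_j$.

After a suitable translation of the triangulation, no point of $Z_j$ lies in $j+1$ of the sets $G_v$, for any $j$. The nonempty sets $G_v\cap C$ then have the required properties. ∎

**Lemma 3.3.** *Let $\{a_1,\dots,a_k\}$ be a contact set with function $w$. There are $c,\rho>0$ with the following property. If $\theta\in\Delta_k$, $|x_i-a_i|\le\rho$ for all $i$, $x=\sum_i\theta_ix_i\in C$ and $\theta_j=\max_i\theta_i$, then*
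$$|x-x_j|\le c\,w(x_j).$$

**Proof.** The case $k=1$ is trivial. Otherwise, choose $\sigma>0$ such that $w-\sigma|\cdot|^2$ is convex. Let $\delta$ be the least distance between two of the points $a_i$, and put $b=\sigma\delta^2/(8k)$. Take $\rho\le\delta/4$ so small that $w\le b$ within distance $\rho$ of each $a_i$. Since $\theta_j\ge1/k$,
$$0\le w(x)\le\sum_i\theta_iw(x_i)-\sigma\sum_{i<i'}\theta_i\theta_{i'}|x_i-x_{i'}|^2\le\theta_jw(x_j)+b(1-\theta_j)-2b(1-\theta_j).$$
Thus $w(x_j)\ge0$ and $1-\theta_j\le w(x_j)/b$. It remains to note that $|x-x_j|\le(1-\theta_j)\max_i|x_i-x_j|$. ∎

**Lemma 3.4.** *Every contact set $F$ satisfies $\sum_{a\in F}(d(a)+1)\le h(C)$.*

**Proof.** Let $F=\{a_1,\dots,a_k\}$, with function $w$, and put $d_j=d(a_j)$. Choose linearly independent vectors $v_{j1},\dots,v_{jd_j}$ in $\Sigma(a_j)\cap-\Sigma(a_j)$. Since $a_j$ minimizes $w$ on $C$, they are orthogonal to $\nabla w(a_j)$.

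For small $\gamma>0$, choose points $r_{jl}=a_j+\tau_{jl}v'_{jl}\in C$ with $0<\tau_{jl}<\gamma$ and $|v'_{jl}-v_{jl}|<\gamma$. The sets $R_j=\{a_j,r_{j1},\dots,r_{jd_j}\}$ are affinely independent and pairwise disjoint. By Lemma 2.1, it suffices to prove that $R=\bigcup_jR_j$ is independent for small $\gamma$. Below, $o(1)$ refers to $\gamma\to0$ and is uniform in all the points involved.

If $z=a_j+\sum_lc_lv'_{jl}\in\operatorname{co}R_j$, linear independence gives $\sum_l|c_l|=O(|z-a_j|)$. Consequently
$$\Big|z-a_j-\sum_lc_lv_{jl}\Big|\le o(1)|z-a_j|,\qquad|w(z)|\le o(1)|z-a_j|.\tag{2}$$

Suppose that $x\in C$ belongs to $\operatorname{co}(R\setminus\{r\})$ for every $r\in R$. For a given $r$, write $x=\sum_i\theta_ix_i$ with $\theta\in\Delta_k$, where $x_i\in\operatorname{co}(R_i\setminus\{r\})$ if $\theta_i>0$ and $x_i=a_i$ otherwise. By Lemma 3.3 and (2), some $j$ with $\theta_j>0$ satisfies
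$$|x-x_j|\le o(1)|x_j-a_j|.\tag{3}$$
Then $|x-a_j|=o(1)$, so $j$ does not depend on $r$. Moreover, $|x_j-a_j|\le2|x-a_j|$.

The choice $r=a_j$ shows that $d_j\ge1$ and $x_j\ne a_j$. Hence $x\ne a_j$. The choice $r=r_{jl}$, together with (2) and (3), shows that the unit vector $(x-a_j)/|x-a_j|$ is within $o(1)$ of $\operatorname{span}\{v_{jl'}:l'\ne l\}$. This holds for $l=1,\dots,d_j$, and these subspaces have intersection $\{0\}$. For small $\gamma$ this is impossible. ∎

The next step is the Gale–Nikaido–Debreu argument for market equilibria [16].

**Lemma 3.5.** *Let $C$ be the union of compact sets $B_1,\dots,B_q$. Let $y_1,\dots,y_q\in C$ and $\varphi_1,\dots,\varphi_m\in\Phi$. There are a contact set $F$, a set $\Gamma$ of pairs $(a,s)$ with $a\in F\cap B_s$, and positive weights $\nu_{as}$ of sum $1$ such that*
$$\sum_{(a,s)\in\Gamma}\nu_{as}\big(\varphi_i(y_s)-\varphi_i(a)\big)\ge0,\qquad i=1,\dots,m.\tag{4}$$

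**Proof.** For $a\in B_s$, let $z(a,s)\in\mathbb R^m$ have components $\varphi_i(y_s)-\varphi_i(a)$. Let $Z$ be the convex hull of all these vectors, which is compact. For $\lambda\in\Delta_m$ put
$$Z(\lambda)=\operatorname{co}\Big\{z(a,s):a\in B_s,\ a\in\operatorname{argmin}_C\sum_i\lambda_i\varphi_i\Big\}.$$
This map has nonempty compact convex values, and its graph is closed by compactness and Carathéodory's theorem. Since $y_s\in C$, we have $\langle\lambda,z\rangle\ge0$ for all $z\in Z(\lambda)$.

By Kakutani's theorem, the map $(\lambda,z)\mapsto\operatorname{argmin}_{\Delta_m}\langle\cdot,z\rangle\times Z(\lambda)$ has a fixed point in $\Delta_m\times Z$. At that point, $\min_iz_i=\langle\lambda,z\rangle\ge0$. Writing $z\in Z(\lambda)$ as a finite convex combination gives (4). ∎

**Theorem 3.6.** *Let $C$ be compact with $h=h(C)<\infty$. Let $(U_y)_{y\in C}$ be relatively open sets, possibly empty, that cover $C$. There are points $a_s,y_s\in C$ with $a_s\in U_{y_s}$, $s=1,\dots,h$, and $\nu\in\Delta_h$ such that*
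$$\sum_{s=1}^h\nu_s\varphi(a_s)\le\sum_{s=1}^h\nu_s\varphi(y_s)\qquad\text{for every convex }\varphi:\mathbb R^n\to\mathbb R.\tag{5}$$

**Proof.** Apply Lemma 3.2 with $\rho$ a Lebesgue number of the cover, and choose $\bar y_s$ with $B_s\subset U_{\bar y_s}$. The set $\Omega=\bigcup_sB_s\times\{\bar y_s\}$ is compact. For each $\varphi\in\Phi$, the inequality in (5) defines a closed subset of $\Omega^h\times\Delta_h$.

These subsets have the finite intersection property. Indeed, by Lemmas 3.2 and 3.4, the set $\Gamma$ of Lemma 3.5 satisfies
$$\#\Gamma\le\sum_{a\in F}\operatorname{mult}(a)\le\sum_{a\in F}(d(a)+1)\le h,\tag{6}$$
and we may add pairs of weight zero. So one element of $\Omega^h\times\Delta_h$ satisfies the inequality for all $\varphi\in\Phi$.

Finally, every convex function is a uniform limit on $C$ of functions in $\Phi$: mollify it and add $\delta|\cdot|^2$. ∎

For convex $C$, Browder's theorem [11] gives a point $a\in\operatorname{co}\{y:a\in U_y\}$. Then (5) follows from Carathéodory's theorem and Jensen's inequality, with all $a_s$ equal to $a$. For a general set, several distinct points $a_s$ may be needed.

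The lower bounds come from the case of equality in (6).

**Theorem 3.7.** *Let $C$ be compact and let $N$ be an integer with $2\le N\le h(C)$. There are a contact set $\{a_1,\dots,a_k\}$ and integers $d_j\ge0$ such that $C$ is $d_j$-flat at $a_j$ and $\sum_j(d_j+1)=N$.*

**Proof.** Take an independent set $R=\{r_1,\dots,r_l\}$, with $l=h(C)$ if this is finite and $l\ge(n+1)N$ otherwise. With indices modulo $l$, put $P_i=\operatorname{co}(R\setminus\{r_{i+1}\})$. The relatively open sets $C\setminus P_i$ cover $C$.

Choose the sets of Lemma 3.2 so small that each $B_s$ misses some $P_{i(s)}$, and put $y_s=r_{i(s)}$. By compactness there is $c>0$ such that $\operatorname{dist}(\cdot,P_{i(s)})^2\ge c$ on $B_s$ for all $s$.

Apply Lemma 3.5 to the functions $\varphi_i=\operatorname{dist}(\cdot,P_i)^2+\delta|\cdot|^2\in\Phi$. Let $W_i$ be the total weight of the pairs $(a,s)\in\Gamma$ with $i(s)=i$. Every point of $R$ other than $r_{i+1}$ lies in $P_i$, so (4) yields
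$$cW_i\le c'(W_{i+1}+\delta),\qquad i=1,\dots,l,\tag{7}$$
with $c'$ independent of $\delta$. If some $W_i$ vanished, going around the cycle would show that all of them are $O(\delta)$. Since they add up to $1$, they are all positive for small $\delta$. Hence $\#\Gamma\ge l$.

If $h(C)=\infty$, then $\operatorname{mult}\le n+1$ gives $\#F\ge N$. We take $N$ points of $F$ and all $d_j=0$.

If $h(C)<\infty$, equality holds throughout (6). So $\sum_{a\in F}(d(a)+1)=h(C)$, and $\operatorname{mult}(a)=d(a)+1$ for every $a\in F$. By Lemma 3.2, $C$ is $d(a)$-flat at each $a\in F$. Lowering dimensions and deleting points, we reach the sum $N$. ∎

**Remark 3.8.** The argument for (7), with $\delta=0$, shows that for the cover $U_{r_i}=C\setminus P_i$ any family satisfying (5) uses all the points of $R$. So $h(C)$ is the least number for which the conclusion of Theorem 3.6 holds.

For discrete sets, Theorem 3.7 corresponds to the known description of $h(C)$ by empty polytopes [12], [13, Lemma 2.2]. For closed sets, Conforti and Di Summa obtained a related estimate up to a factor $n+1$; see [13, Section 2].

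**Example 3.9.** Let $S$ be the set of vectors in $\mathbb R^n$ with at most $k$ nonzero coordinates. It is a union of $\binom nk$ subspaces of dimension $k$, so $h(S)\le(k+1)\binom nk$. The $0$–$1$ vectors with $k$ ones minimize $|x-\mathbf 1|^2$ on $S$, and $d\ge k$ at each of them. Lemma 3.4, applied to the intersection of $S$ with a large ball, gives $h(S)=(k+1)\binom nk$.

## 4. Existence results

From now on $C$ is only assumed to be closed.

**Theorem 4.1.** *Suppose that $h=h(C)<\infty$, that $x_0\in C$ satisfies (1), and that $\alpha>0$. There is $x\in C\cap\mathrm B(x_0,\alpha)$ such that*
$$p(f(x)-f(y))\le(h-1)\Big[\frac\varepsilon\alpha\|y-x\|+p(f(y)-f(x))\Big]\qquad\forall y\in C.\tag{8}$$

**Proof.** For $y\in C$, let $V_y$ be the relatively open set of points $x\in C$ for which the inequality in (8) fails. Suppose that these sets cover $C\cap\mathrm B(x_0,\alpha)$. Finitely many of them suffice, and their indices lie in $C'=C\cap\mathrm B(x_0,\rho)$ for some $\rho\ge\alpha$.

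For $y\in C'\setminus\{x_0\}$ put $U_y=C'\cap V_y$. Let $U_{x_0}$ be the union of $C'\cap V_{x_0}$ and $C'\setminus\mathrm B(x_0,\alpha)$. These sets cover $C'$. Since $h(C')\le h$, Theorem 3.6 gives at most $h$ pairs $(a_s,y_s)$, with positive weights $\nu_s$, satisfying (5).

Let $I=\{s:a_s\in V_{y_s}\}$, and let $J$ contain the other indices. For $s\in J$ we have $y_s=x_0$ and $\|a_s-x_0\|>\alpha$. Taking $\varphi=\|\cdot-x_0\|$ in (5), we obtain
$$\alpha\sum_{s\in J}\nu_s\le\sum_{s\in I}\nu_s\big(\|y_s-x_0\|-\|a_s-x_0\|\big)\le\sum_{s\in I}\nu_s\|y_s-a_s\|.\tag{9}$$
In particular, $I\ne\emptyset$.

Put $z_s=f(a_s)-f(y_s)$. Apply (5) to $\xi\circ f$ for every $\xi\in Y^*$ that is nonnegative on $D$. Since $D$ is closed, this gives $\sum_s\nu_sz_s\in-D$. Monotonicity and sublinearity of $p$ yield
$$\nu_s\,p(z_s)\le\sum_{t\ne s}\nu_t\,p(-z_t).$$
Add these inequalities over $s\in I$. Each index $t$ occurs at most $h-1$ times on the right, and $p(-z_t)\le\varepsilon$ for $t\in J$ by (1). Using (9),
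$$\sum_{s\in I}\nu_s\,p(z_s)\le(h-1)\sum_{s\in I}\nu_s\Big[p(-z_s)+\frac\varepsilon\alpha\|y_s-a_s\|\Big].$$
This is impossible, because $a_s\in V_{y_s}$ for every $s\in I$. ∎

**Corollary 4.2.** *Assertion (b) of Theorem 1.1 holds.*

**Proof.** The set $S=\{y\in C:f(y)\le_Df(x_0)\}$ is the intersection of $C$ with a closed convex set, so $h(S)\le h$. Condition (1) holds on $S$. Let $x\in S$ be the point given by Theorem 4.1 for this set. If $y\in C$ and $f(y)\le_Df(x)$, then $y\in S$ and $p(f(y)-f(x))=0$. Now apply (8). ∎

**Corollary 4.3.** *If $C$ is compact and $h(C)<\infty$, then $(\mathcal P)$ has a proper $(0,h(C)-1)$-quasi-solution.*

**Proof.** Any $x_0\in C$ satisfies (1) for some $\varepsilon$. Let $\alpha\to\infty$ in Theorem 4.1 and take a cluster point of the resulting points. ∎

## 5. Lower bounds

All problems in this section are Pareto problems. Both constructions use the following staircase.

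Let $d_1,\dots,d_k\ge0$ be integers with $N=\sum_j(d_j+1)\ge2$, and put $Q_j=[0,1]^{d_j}$. Split $\mathbb R^N$ into consecutive blocks of sizes $d_j+1$. For $t\in\mathbb R^{d_j}$, let $u_j(t)\in\mathbb R^N$ have $j$th block $(1,t)$, all earlier entries equal to $1$, and all later entries equal to $0$. Define
$$\Pi z=z-\frac1N\Big(\sum_iz_i\Big)\mathbf 1,\qquad A_j=-\Pi\circ u_j,\qquad E=\bigcup_jA_j(Q_j).$$
The maps $A_j$ are affine and $E$ is compact.

**Lemma 5.1.** *For every $z\in E$ there is $z'\in E$ with $p(z-z')=(N-1)\,p(z'-z)>0$.*

**Proof.** Let $z=A_j(t)$. If some coordinate of $t$ is less than $1$, raise it to $1$. If $t=\mathbf 1$ and $j<k$, pass to $u_{j+1}(0)$. If $t=\mathbf 1$ and $j=k$, pass from $u_k(\mathbf 1)=\mathbf 1$ to $u_1(0)=e_1$.

Modulo $\mathbf 1$, the increment of $u$ is in each case $\sigma e_i$, for some $\sigma>0$ and some coordinate vector $e_i$. The new point $z'\in E$ therefore satisfies $z-z'=\sigma(e_i-\mathbf 1/N)$. Hence $p(z-z')=\sigma(N-1)/N$ and $p(z'-z)=\sigma/N$. ∎

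**Theorem 5.2.** *Let $C$ be closed, let $N$ be an integer with $2\le N\le h(C)$, and let $0\le M<N-1$. There are $\eta>0$ and $f:\mathbb R^n\to\mathbb R^N$, with coercive convex components, such that no point of $C$ is a proper $(\eta,M)$-quasi-solution.*

**Proof.** By Lemma 2.1, the intersection $C'$ of $C$ with a large closed ball satisfies $h(C')\ge N$. Apply Theorem 3.7 to $C'$. Let $w$ be the function of the contact set $\{a_1,\dots,a_k\}$, and let $L_j:\mathbb R^{d_j}\to\mathbb R^n$ be the maps given by flatness.

Put $\ell_j(x)=\langle\nabla w(a_j),x-a_j\rangle$. Flatness and the minimality of $a_j$ give the first relation below, and strict convexity of $w$ gives the second:
$$\ell_j(a_j+L_jt)=0\quad\forall t\in\mathbb R^{d_j},\qquad\ell_j(a_i)<0\quad\forall i\ne j.\tag{10}$$

*Step 1: cutting out $k$ small cubes.* For $\tau>0$ and $t\in Q_j$, choose a point of $C'$ nearest to $a_j+\tau L_jt$. Let $P_{\tau,j}$ be the closed convex hull of these points as $t$ ranges over $Q_j$. Put $P_\tau=\operatorname{co}\bigcup_jP_{\tau,j}$. This set is compact, and $C\cap P_\tau=C'\cap P_\tau$.

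As $\tau\to0$, every point of $P_{\tau,j}$ is within $o(\tau)$ of the convex set $a_j+\tau L_jQ_j$. By (10), $w=o(\tau)$ on $P_{\tau,j}$. Lemma 3.3 now shows that every $x\in C\cap P_\tau$ has the form
$$x=a_j+\tau L_jt+o(\tau)\quad\text{for some }j\text{ and some }t\in Q_j,\tag{11}$$
with a uniform error term. By construction, every pair $(j,t)$ arises in this way.

*Step 2: mapping the cubes onto the staircase.* Let $\pi_j$ be a linear left inverse of $L_j$. For $\Lambda>0$ define, with the maximum taken componentwise,
$$g_\tau(x)=\max_{1\le j\le k}\Big[A_j\Big(\frac{\pi_j(x-a_j)}\tau\Big)+\frac\Lambda\tau\,\ell_j(x)\mathbf 1\Big].$$
The components of $g_\tau$ are convex and Lipschitz.

At a point (11), the $j$th term equals $A_j(t)+o(1)$ by (10). For $i\ne j$, the $i$th term equals
$$\frac1\tau\big[A_i'\pi_i(a_j-a_i)+\Lambda\ell_i(a_j)\mathbf 1\big]+O(1),$$
where $A_i'$ is the linear part of $A_i$. By (10), we can fix $\Lambda$ so that all these brackets have negative components. Then $g_\tau(x)=A_j(t)+o(1)$ uniformly. Hence $g_\tau(C\cap P_\tau)\to E$ in the Hausdorff distance.

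Put $\psi(z,z')=p(z-z')-Mp(z'-z)$. This function is Lipschitz, and it is nondecreasing in $z$. By Lemma 5.1 and compactness, $\min_{z\in E}\max_{z'\in E}\psi(z,z')>0$. We can therefore fix $\tau$ and $\beta>0$ such that, with $g=g_\tau$ and $P=P_\tau$,
$$\max_{y\in C\cap P}\psi(g(x),g(y))>\beta\tag{12}$$
for all $x\in C\cap P$. Since $C$ is closed and $P$ is compact, there is $\delta>0$ such that (12) holds for all $x\in C$ with $\operatorname{dist}(x,P)\le\delta$.

*Step 3: the remaining points.* Fix $y_0\in C\cap P$ and put $f=g+\Lambda'\operatorname{dist}(\cdot,P)\mathbf 1$. On the set where $\operatorname{dist}(x,P)>\delta$, the ratio $\|x-y_0\|/\operatorname{dist}(x,P)$ is bounded. So, for large $\Lambda'$,
$$f_i(x)-f_i(y_0)\ge\|x-y_0\|\qquad\text{for all }i,\text{ whenever }\operatorname{dist}(x,P)>\delta.\tag{13}$$
In particular, each $f_i$ is coercive.

Choose $\eta\in(0,1)$ such that $\eta\|x-y\|\le\beta$ whenever $y\in P$ and $\operatorname{dist}(x,P)\le\delta$. Let $x\in C$. If $\operatorname{dist}(x,P)>\delta$, then (13) gives $\psi(f(x),f(y_0))>\eta\|x-y_0\|$. Otherwise, (12) provides $y\in C\cap P$ with
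$$\psi(f(x),f(y))\ge\psi(g(x),g(y))>\beta\ge\eta\|x-y\|.$$
In either case $x$ is not a proper $(\eta,M)$-quasi-solution. ∎

These objectives are bounded below, so any $x_0\in C$ satisfies (1) for some $\varepsilon$. For any finite $K$ we have $K\varepsilon/\alpha\le\eta$ when $\alpha$ is large. Thus the trade-off constant in (8) cannot be lowered, even if the coefficient of $\varepsilon/\alpha$ is increased arbitrarily.

We turn to that coefficient.

**Theorem 5.3.** *Let $C=\mathbb Z^{n_1}\times\mathbb R^{n_2}$, with $n=n_1+n_2\ge1$ and an arbitrary norm. Let $h=2^{n_1}(n_2+1)$ and $0<K<h-1$. There are a convex map $f:\mathbb R^n\to\mathbb R^h$ and $\alpha>0$ such that $x_0=0$ satisfies (1) with $\varepsilon=1$, but $\mathrm B(0,\alpha)$ contains no uniform $(K/\alpha)$-quasi-solution.*

**Proof.** Write $x=(\zeta,t)$ and put
$$\omega(x)=(n_2+1)\sum_{i=1}^{n_1}2^{i-1}\zeta_i+\sum_{i=1}^{n_2}t_i.$$
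We first show that the norm may be assumed arbitrarily close to $|\omega|$ on bounded sets. The assertion is unchanged if the norm is multiplied by a positive constant, or composed with a linear automorphism that maps $C$ onto itself. This settles the reduction for $n=1$.

For $n\ge2$, let $v$ be the last coordinate vector if $n_2\ge1$, and let $v=(2,-1,0,\dots,0)$ otherwise. For each positive integer $r$, the map $T_rx=x+r\omega(x)v$ is such an automorphism. In the first case it is invertible and fixes $\zeta$. In the second case $\omega(v)=0$, so it has the integer inverse $T_{-r}$. Since $\|T_rx\|/(r\|v\|)\to|\omega(x)|$ uniformly on bounded sets, the reduction follows.

Use the staircase with $k=2^{n_1}$ and all $d_j=n_2$, so that $N=h$. Let $\zeta^j\in\{0,1\}^{n_1}$ be determined by $\sum_i2^{i-1}\zeta^j_i=j-1$. Let $\chi_j$ be the affine function that equals the Hamming distance to $\zeta^j$ on $\{0,1\}^{n_1}$. The componentwise maximum
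$$g(\zeta,t)=\max_j\big[-u_j(t)-\chi_j(\zeta)\mathbf 1\big]$$
is convex and Lipschitz. For $t\in[0,1]^{n_2}$ it satisfies $g(\zeta^j,t)=-u_j(t)$.

Choose $\eta\in(0,1)$ and $\alpha\in(0,h-1)$ with $\eta\alpha=K$. The functional $\omega$ equals $1$ at each of the last $n_2$ coordinate vectors and at each vector $(\zeta^{j+1},0)-(\zeta^j,\mathbf 1)$. Also, $\omega(\mathbf 1)=h-1$. By the reduction, we may assume that all the former vectors have norm less than $1/\eta$, and that $\|\mathbf 1\|>\alpha$.

Let $\bar x$ be the Euclidean projection of $x$ onto $[0,1]^n$. It belongs to $C$ whenever $x$ does. Put $f(x)=g(x)+\Lambda|x-\bar x|\mathbf 1$, with $\Lambda$ so large that
$$f_i(x)-f_i(\bar x)\ge\|x-\bar x\|\qquad\text{for all }i\text{ and all }x.$$
Then $f_i\ge-1$ on $C$ and $f_i(0)\le0$, so (1) holds with $\varepsilon=1$. The same inequality shows that no point of $C\setminus[0,1]^n$ is a uniform $\eta$-quasi-solution.

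Now let $x=(\zeta^j,t)\in[0,1]^n$ with $x\ne\mathbf 1$. If some coordinate of $t$ is less than $1$, obtain $y$ by raising it to $1$. Otherwise put $y=(\zeta^{j+1},0)$. In both cases $f(x)-f(y)=\sigma e_i$ for some $i$, with $\sigma>\eta\|y-x\|$. So the only possible uniform $\eta$-quasi-solution is $\mathbf 1$, which lies outside $\mathrm B(0,\alpha)$. ∎

Multiplying $f$ by $\varepsilon$ gives the same conclusion for any $\varepsilon>0$. This completes the proof of Theorem 1.1.

**Remark 5.4.** Convexity of $f$ cannot be omitted. Take $C=[0,m]\subset\mathbb R$, so that $h=2$, and
$$f_i(x)=-\min\{1,\max\{0,x-i+1\}\},\qquad i=1,\dots,m.$$
The point $0$ satisfies (1) with $\varepsilon=1$, but for $\eta<1$ the only uniform $\eta$-quasi-solution is $m$.

## References

[1] P. Loridan, ε-solutions in vector minimization problems, J. Optim. Theory Appl. 43 (1984) 265–276.

[2] C. Gutiérrez, R. López, V. Novo, Generalized ε-quasi-solutions in multiobjective optimization problems: Existence results and optimality conditions, Nonlinear Anal. 72 (2010) 4331–4346.

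[3] L. Huerga, B. Jiménez, D.T. Luc, V. Novo, A unified concept of approximate and quasi efficient solutions and associated subdifferentials in multiobjective optimization, Math. Program. 189 (2021) 379–407.

[4] C. Gutiérrez, Further results on quasi efficient solutions in multiobjective optimization, J. Nonlinear Var. Anal. 7 (2023) 687–714.

[5] I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974) 324–353.

[6] T. Tanaka, A new approach to approximation of solutions in vector optimization problems, in: Proceedings of APORS 1994, World Scientific, Singapore, 1995, pp. 497–504.

[7] A.M. Geoffrion, Proper efficiency and the theory of vector maximization, J. Math. Anal. Appl. 22 (1968) 618–630.

[8] P.K. Shukla, J. Dutta, K. Deb, P. Kesarwani, On a practical notion of Geoffrion proper optimality in multicriteria optimization, Optimization 69 (2020) 1513–1539.

[9] E.M. Bednarczuk, D. Zagrodny, Vector variational principle, Arch. Math. (Basel) 93 (2009) 577–586.

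[10] J.-H. Qiu, A pre-order principle and set-valued Ekeland variational principle, arXiv:1311.4951.

[11] F.E. Browder, The fixed point theory of multi-valued mappings in topological vector spaces, Math. Ann. 177 (1968) 283–301.

[12] A.J. Hoffman, Binding constraints and Helly numbers, Ann. New York Acad. Sci. 319 (1979) 284–288.

[13] J.A. De Loera, R.N. La Haye, D. Oliveros, E. Roldán-Pensado, Helly numbers of algebraic subsets of $\mathbb R^d$, arXiv:1508.02380.

[14] G. Averkov, R. Weismantel, Transversal numbers over subsets of linear spaces, Adv. Geom. 12 (2012) 19–28.

[15] H. Federer, Geometric Measure Theory, Springer, New York, 1969.

[16] G. Debreu, Market equilibrium, Proc. Natl. Acad. Sci. USA 42 (1956) 876–878.
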